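# On Terminal Backup and Simplex Cover: A Short Proof of Polynomial-Time Solvability

Claude

*Autonomous unpublished manuscript*

***Abstract*— Simplex Cover and Simplex Matching ask for a cheapest cover or perfect matching in a hypergraph with edges of size two and three, where the three pairs inside each triple are edges of total weight at most twice that of the triple. Xu, Anshelevich and Chiang, relying on a theorem of Anshelevich and Karagiozova, showed that for nonnegative integer weights both problems are solved in polynomial time by repeatedly making the best change of at most two triples. The Terminal Backup problem of access network design is therefore polynomial as well. We give a short, elementary proof. It rests on one induction: once single nodes are allowed as edges and ties are broken, deleting a node changes exactly one odd-sized edge of the optimal partition. The only outside result used is the efficient solvability of ordinary weighted matching and edge cover.**

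## I. Introduction

### A. Motivation

A terminal in a single-level access network survives the loss of its uplink if it can reach a second terminal. Buying the cheapest set of links that gives every terminal such a partner is the *Terminal Backup* problem. Xu, Anshelevich and Chiang [1] reduce it to *Simplex Cover*, in which the terminals must be covered by weighted pairs and triples. Covering by triples is NP-hard in general. Their main theorem says that, under the inequality satisfied by these weights, a natural local search finds the optimum in polynomial time.

The algorithm takes a few lines to state, but its analysis is not contained in [1]. That paper passes to a matching problem on two copies of the input and appeals to [2], where the work is done by a theorem on covering cubic graphs. Later proofs go through general factors and jump systems. We show that the theorem follows from an induction on the number of nodes, carried out on the hypergraph itself.

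### B. Overview and Organization

For hypergraphs satisfying the simplex condition (1) below, we prove the following.

- For partitions into single nodes, pairs and triples with generic weights, deleting a node changes exactly one odd-sized edge of the optimum, and every local optimum is global (Lemma 1). This induction is our contribution. Its only nontrivial case replaces a triple by a single node of suitable weight.
- For nonnegative integer weights, the best-improvement searches of [1] for Simplex Matching and Simplex Cover reach an optimum from any feasible start in polynomial time (Theorem 2). These are Theorems 3 and 4 of [1].
- For nonnegative weights, inserting the nodes one at a time solves either problem with at most $n(m+1)$ matching computations, where $n$ counts nodes and $m$ counts triples (Theorem 3). This recovers the known strongly polynomial solvability.

Sec. II reviews earlier proofs and Sec. III defines the problems. Sec. IV contains the induction, Sec. V applies it to the algorithms, and Sec. VI concludes. The Appendix proves the reduction from Terminal Backup.

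## II. Related Work

**Matching and Edge Cover**

In a graph, a maximum-weight matching, a minimum-weight perfect matching and, for nonnegative weights, a minimum-weight edge cover can be found in strongly polynomial time [3], [4, Chs. 26–27]. We use no other result without proof. Treating a cover as a matching in which single nodes may be bought separately is a standard device [4].

**Simplex Matching**

Unweighted partition into edges and triangles was solved by Cornuéjols, Hartvigsen and Pulleyblank [5]. Anshelevich and Karagiozova [2] solved Simplex Matching by local search. They analyze the difference of two solutions by covering a cubic graph with simple augmenting structures. The search studied below comes from [1], [2].

**General Factors and Jump Systems**

A triple can be encoded by a vertex with allowed degrees $\{0,2,3\}$, which gives a weighted general factor problem. Szabó [6], using a primal-dual algorithm of Pap [7], solved a class containing this case. Dudycz and Paluch [8] handled all degree lists with gaps of length at most one, and Kobayashi [9] simplified their case analysis. Our Lemma 2 shifts weights to obtain a rate of convergence, as does [9, Lemma 3.4]. Shao and Živný [10] showed that a single local search updates an optimum when a suitable degree constraint is relaxed, and deduced a strongly polynomial algorithm for Terminal Backup. Our Theorem 3 follows that pattern.

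The shortest earlier proof we know, and the closest to ours, is due to Shao and Xu [11]. They too bound the movement of an optimum by induction, perturb the weights to isolate optima, and enlarge the instance in the inductive step. Their route to Simplex Matching has three layers: the encoding as a general factor problem; an exchange theorem of Murota, which makes the degree vectors a valuated jump system; and an induction on missing degrees, with restrictions to boxes and a count of boundaries between parity intervals.

Our proof needs no encoding and no exchange theorem, not even the decomposition of two matchings into alternating paths. Its inductive step adds up a few inequalities. The results of [8], [9], [11] are much more general, and we claim a simplification only for the problems of [1].

## III. Terminal Backup and Simplex Cover Problems

Let $H$ be a weighted hypergraph on a set $V$ of $n\ge1$ nodes. Following [1], its edges of size two and three are called *2D* and *3D* edges. There are $m$ 3D edges. The *sides* of a 3D edge $abc$ are $ab$, $ac$ and $bc$. The *simplex condition* requires that the sides of every 3D edge be edges of $H$, and that

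$$2w_{abc}\ \ge\ w_{ab}+w_{ac}+w_{bc}. \tag{1}$$

We assume it throughout. We write $w(M)$ for the total weight of an edge set $M$, and use $+$ and $-$ for adding and removing one element of a set.

A *cover* is a set of edges whose union is $V$. A *perfect matching* is a cover by disjoint edges. *Simplex Cover* and *Simplex Matching* ask, respectively, for a cover and a perfect matching of minimum weight, given nonnegative weights.

In *Terminal Backup*, the input is an undirected graph with nonnegative edge weights and a set of terminal nodes. We seek a lightest subgraph in which each terminal has a path to another terminal.

***Theorem 1*** (from [1]): Terminal Backup reduces in strongly polynomial time to Simplex Cover on the set of terminals. Integer weights remain integers.

*Proof:* A proof is included in the Appendix. ■

## IV. Optimal Partitions: Deleting One Node

### A. Loops and Generic Weights

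In this section $H$ also has edges of size one, called *loops*. Every node has at least one loop, and may have several. Weights are arbitrary reals subject to (1), which places no restriction on the loops.

A *partition* of $S\subseteq V$ is a set of disjoint edges with union $S$. Thanks to the loops, one always exists. It is *optimal* if its weight is minimum. Loops and 3D edges are called *odd*. For partitions $M,N$ of possibly different sets, put

$$d(M,N)=\text{the number of odd edges in } M\triangle N .$$

This distance satisfies the triangle inequality. A partition is *locally optimal* if no partition of the same set within distance 2 is lighter.

The weights are *generic* if they are linearly independent over $\mathbb Q$. Each set then has a unique optimal partition. Any weights can be made generic by an arbitrarily small change that preserves (1). First raise the 3D weights slightly to make (1) strict. Then move the weights, one at a time, out of the countable rational span of those already fixed. A small enough change preserves all strict inequalities between weights of partitions. Generic weights are used only in the analysis.

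### B. The Main Lemma

***Lemma 1:*** Let the weights be generic, and let $N$ be a locally optimal partition of $S$.

(a) For every $v\in S$, the optimal partition $M$ of $S-v$ satisfies $d(M,N)=1$.

(b) $N$ is optimal.

*Proof:* We use induction on $|S|$, over all hypergraphs at once. The case $S=\emptyset$ is trivial. Otherwise it suffices to prove (a). Indeed, applying (a) to both $N$ and the optimal partition of $S$ shows that they are within distance 2, which gives (b).

Let $e$ be the edge of $N$ containing $v$, and put $K=N-e$ and $R=S\setminus e$. A local improvement of $K$ would give one of $N$. Hence, by induction, $K$ is the optimal partition of $R$.

*Case 1: $e$ is a loop.* Then $M=K$, so $d(M,N)=1$.

*Case 2: $e=vb$.* The partitions $M$ and $K$ are optimal for $S-v$ and $S-v-b$. By induction, $d(M,N)=d(M,K)=1$.

*Case 3: $e=vab$.* Let $A$ and $B$ be the optimal partitions of $R+a$ and $R+b$. By induction each is at distance 1 from $K$. Thus $A+vb$ and $B+va$ are partitions of $S$ within distance 2 of $N$, and local optimality gives

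$$w(A)\ \ge\ w(K)+w_e-w_{vb}, \tag{2}$$

$$w(B)\ \ge\ w(K)+w_e-w_{va}. \tag{3}$$

Form a hypergraph $H'$ on $S-v$ by keeping the edges inside $S-v$ and adding a new loop $\ell$ at $a$, of weight

$$w_\ell=w_e-w_{vb}.$$

It satisfies the simplex condition. Its weights are generic, because $e$ and $vb$ are not among its edges.

In $H'$, the best partition of $R+a$ that uses $\ell$ is $K+\ell$, and the best that avoids $\ell$ is $A$. By (2), $K+\ell$ is optimal.

Also, $M$ is still optimal for $S-v=R+a+b$. Indeed, a partition of this set that uses $\ell$ weighs at least

$$w_\ell+w(B)\ \ge\ w(K)+2w_e-w_{va}-w_{vb}\ \ge\ w(K)+w_{ab}\ \ge\ w(M),$$

by (3), by (1), and because $K+ab$ is a partition of $S-v$ in $H$.

Induction, applied in $H'$ to the set $S-v$ and the node $b$, now gives $d(M,K+\ell)=1$. The loop $\ell\notin M$ accounts for this difference, so $M$ and $K$ have the same odd edges. Therefore $d(M,N)=1$. ■

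### C. Size of a Local Improvement

Given a partition $M$ and $\lambda>0$, to *discount $M$* is to subtract $\lambda|e|$ from the weight of every edge $e$ that belongs to $M$ or is a side of a 3D edge of $M$. This preserves (1). For a 3D edge of $M$, both sides of the inequality fall by $6\lambda$. For any other 3D edge, only the right-hand side can fall.

If $M$ partitions $S$, its weight falls by $\lambda|S|$. The weight of any other partition of $S$ falls by at most $\lambda(|S|-1)$. This is because a 3D edge cannot be partitioned into its sides, so $M$ is the only partition of $S$ made entirely of discounted edges.

***Lemma 2:*** For any weights satisfying (1) and any partitions $M,M^*$ of $V$, there is a partition $N$ of $V$ with $d(M,N)\le2$ and

$$w(N)\ \le\ \left(1-\tfrac1n\right)w(M)+\tfrac1n\,w(M^*).$$

*Proof:* Let $\gamma\ge0$ be the maximum of $w(M)-w(N)$ over partitions $N$ of $V$ within distance 2 of $M$. If the claim fails, choose $\lambda$ with

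$$\gamma<\lambda<\bigl(w(M)-w(M^*)\bigr)/n,$$

and discount $M$. By the first inequality, $M$ becomes strictly lighter than every other partition of $V$ within distance 2. By the second, it stays strictly heavier than $M^*$. Both facts survive a small change to generic weights, contradicting Lemma 1(b). ■

## V. Algorithms for Simplex Matching and Simplex Cover

### A. Local Search

We return to a hypergraph $H$ without loops. For a set $\Phi$ of disjoint 3D edges, delete the nodes of $\Phi$ and consider the graph formed by the remaining nodes and 2D edges. Let $c(\Phi)$ be $w(\Phi)$ plus the minimum weight of a perfect matching of this graph (for Simplex Matching) or of an edge cover of it (for Simplex Cover). Put $c(\Phi)=\infty$ if there is none, or if the edges of $\Phi$ overlap.

```
1: Start from a set Φ with c(Φ) < ∞
2: loop
3:    choose Φ′ minimizing c(Φ′) subject to |Φ △ Φ′| ≤ 2
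4:    if c(Φ′) = c(Φ) then return the solution attaining c(Φ)
5:    Φ ← Φ′
6: end loop
```

**Algorithm 1:** Best-improvement search

The two choices of $c$ give Algorithms 1 and 2 of [1] in their breadth-first form, the form to which the time bound of [1] applies. For Simplex Cover one starts from $\Phi=\emptyset$. Replacing each 3D edge of an optimal cover by its sides shows that $c(\emptyset)$ is at most twice the optimum.

***Theorem 2:*** Let $H$ satisfy the simplex condition and have nonnegative integer weights. From a start of finite cost $W$, Algorithm 1 solves Simplex Matching, respectively Simplex Cover, in $O(n\log(W+2))$ rounds. Each round solves $O(m^2+1)$ ordinary matching or edge cover problems, so the running time is polynomial.

*Proof:* Let $OPT$ be the optimal value. We show that whenever $c(\Phi)<\infty$, some $\Phi'$ with $|\Phi\triangle\Phi'|\le2$ satisfies

$$c(\Phi')-OPT\ \le\ \left(1-\tfrac1n\right)\bigl(c(\Phi)-OPT\bigr). \tag{4}$$

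The algorithm then stops only at an optimum. After $k$ rounds the gap is a nonnegative integer at most $W\exp(-k/n)$, which proves the theorem.

*1) Matching:* Give every node a loop heavier than all the edges of $H$ together. Apply Lemma 2 to a perfect matching $M$ attaining $c(\Phi)$ and an optimal one $M^*$. The resulting partition $N$ is no heavier than $M$, so it has no loop. Its 3D edges form the required $\Phi'$.

*2) Cover:* For each 2D edge $uv$, add a loop at $u$ and a loop at $v$, both of weight $w_{uv}$, and call $uv$ their *parent*. Every node receives a loop, since a cover exists and sides are edges.

Call a cover *clean* if each of its 3D edges is disjoint from all its other edges. Thus $c(\Phi)$ is the least weight of a clean cover whose set of 3D edges is $\Phi$. We use two operations, neither of which increases weight.

- *Cleaning* turns a cover into a clean cover. While some 3D edge $abc$ shares a node, say $a$, with another edge, replace it by the lighter of $\{bc\}$ and $\{ab,ac\}$. By (1), the replacement weighs at most $w_{abc}$.
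- *Trimming* turns a clean cover into a partition with the same 3D edges. Scan the 2D edges in any order. Keep an edge if it covers two new nodes, replace it by the appropriate one of its loops if it covers one, and drop it if it covers none.

Obtain $M$ by trimming a clean cover attaining $c(\Phi)$. Obtain $M^*$ by cleaning and trimming an optimal cover. Take $N$ from Lemma 2, replace its loops by their parents, and clean. The set $\Phi'$ of surviving 3D edges satisfies (4).

It remains to count changes. A member of $\Phi\triangle\Phi'$ is either a 3D edge of $M\triangle N$, or a 3D edge of $M\cap N$ removed in cleaning. An edge of the second kind meets the parent of a loop of $N$, since the edges of $N$ are disjoint and replacements stay inside the edge they replace. Charge it to that loop. The loop is not in $M$, because the parents of the loops of $M$ avoid $\Phi$. It is charged at most once, because its parent has only one other end. Hence $|\Phi\triangle\Phi'|\le d(M,N)\le2$. ■

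### B. Inserting One Node at a Time

Lemma 1 also gives an algorithm that needs no starting solution.

***Theorem 3:*** Under the simplex condition and with nonnegative weights, Simplex Matching and Simplex Cover can each be solved, or found infeasible, with at most $n(m+1)$ maximum-weight matching computations on at most $n$ nodes. These problems and Terminal Backup are thus solvable in strongly polynomial time.

*Proof:* If a node lies in no edge, the instance is infeasible. Otherwise add loops as in the proof of Theorem 2. It suffices to find an optimal partition of $V$. For matching, it is loop-free exactly when the instance is feasible. For cover, it weighs at most $OPT$ by cleaning and trimming, so replacing its loops by their parents gives an optimal cover.

Every optimal partition $M$ of $S-v$ is at distance 1 from some optimal partition of $S$. To see this, discount $M$ slightly, so that it is the unique optimum, and pass to nearby generic weights. If both changes are small enough, the new optimum for $S$ is also an old one, and Lemma 1(a) applies.

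We may therefore grow $S$ from $\emptyset$ to $V$, maintaining an optimal partition. At each insertion, try the current set of 3D edges and the $m$ sets that differ from it in one edge. Skip those whose edges overlap or leave $S$. Complete each of the others optimally with loops and 2D edges, and keep the best result.

Each completion is one matching computation. If $y_u$ is the least weight of a loop at $u$, find a maximum-weight matching on the remaining nodes of $S$ for the weights $y_u+y_{u'}-w_{uu'}$. Then give each unmatched node its lightest loop. Terminal Backup follows by Theorem 1. ■

## VI. Conclusion

Under the simplex condition, a triple that loses a node can be imitated by one new loop without disturbing the optimum on the remaining nodes. This observation drives the induction of Lemma 1, and the polynomial bounds for the best-improvement searches of [1] follow from it by a shift of weights. We make no claim about the running time of the depth-first variant, which [1] prefers in practice.

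## Appendix

### A. Proof of Theorem 1

*Proof:* Let $\rho$ be the shortest-path distance in the input graph $G$. For all pairs and triples of terminals lying in a common component, create edges of weight

$$w_{xy}=\rho(x,y),\qquad w_{xyz}=\min_{s\in V(G)}\bigl(\rho(s,x)+\rho(s,y)+\rho(s,z)\bigr).$$

Adding the three triangle inequalities through the minimizing node $s$ gives (1). A cover yields a feasible subgraph of no greater weight, namely the union of the corresponding shortest paths.

Conversely, take a feasible subgraph, and a spanning tree of each component that contains terminals. Each such tree has at least two terminals. If their number is odd, set one terminal $z$ aside. Pair the others so that the connecting tree paths have as few edges in total as possible. These paths are edge-disjoint: if two shared an edge, pairing their ends on each side of that edge would lower the total.

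If $z$ was set aside, follow a tree path from $z$ until it first reaches one of these paths, say the one joining $x$ and $y$, and replace the pair $xy$ by the triple $xyz$. The resulting pairs and triples cover the terminals. They correspond to edge-disjoint subtrees, and each weighs at most its subtree. So the cover weighs no more than the subgraph, and the two optimal values agree. ■
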